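\documentclass[journal,a4paper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newtheorem{rem}{Remark}
\newcommand{\RG}{R_{\mathrm G}}
\newcommand{\Fq}{\mathbb F_q}

\begin{document}

\title{Coded Caching with Overlapping Shared Caches and Private Caches: One Placement Is Order-Optimal for All Sparse Associations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study coded caching over one broadcast link when each user reads several caches, shared or private, of arbitrary sizes. The association of users to caches is revealed only after the placement. A single placement is used throughout: every cache stores independent random linear combinations of short blocks of the files. For $N\ge K$ files, $K$ users and large file size, we compare its rate with the optimum for a server that knows the association beforehand and may use any code. The main result is that the ratio is at most $5(6\Delta+6)^D$ whenever each user reads at most $D$ caches and the graph joining caches with a common user is $\Delta$-degenerate. This determines the optimal rate within a constant for all networks whose coverage regions are balls of bounded overlap in a fixed dimension, whatever the cache sizes and user positions. A second delivery scheme for the same placement needs no bound on the overlap. Its ratio is at most $6$ on a line when all users read the same total memory, $O(\log K)$ on a line in general, and $O(\eta^{-3})$ for disks in the plane when no user reads more memory than a fraction $1-\eta$ of the library.
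\end{abstract}

\section{Introduction}
Coded caching \cite{MaN} fills caches before the demands are known, so that one broadcast can later serve many users. With one cache per user, the optimal rate is known within a factor of about $2$ for equal cache sizes \cite{YMA} and within $12$ for unequal sizes \cite{WLTL}. Caches that fill themselves independently are already order-optimal there \cite{MaN2,WLTL}. Helper caches that serve disjoint groups of users are treated under uncoded placement in \cite{PUE,PeR}.

Peter, Namboodiri and Rajan \cite{PNR} gave each user both a helper cache and a private cache. They designed one scheme for a server that does not know the association at placement, and four for a server that does. The second case is pursued further in \cite{NPR}. This model exposes a conflict that does not arise with one cache per user. Two caches read by the same user should have no content in common, whereas multicasting benefits from common content in caches read by different users. A server that does not know the association cannot tell which case applies.

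We ask how much this ignorance costs, and we ask it for networks in which coverage regions overlap and cache sizes differ. Constant-gap results with several caches per user are known for regular models, such as cyclic multi-access networks with bounded access degree \cite{HKD} and the related two-hop hierarchy \cite{KNMD}. The placements there are tailored to the network. Schemes for arbitrary topologies are studied in \cite{YWC}. We know of no published constant-gap result for irregular overlapping networks, even when the association is known.

\subsection*{Our Contributions}
All results concern one placement, which we call the \emph{generic placement}, in the limit of large files and for $N\ge K$. The benchmark is the information-theoretic optimum with known association.
\begin{itemize}
\item If each user reads at most $D$ caches and the overlap graph is $\Delta$-degenerate, the generic placement is within a factor $5(6\Delta+6)^D$ of the optimum (Theorems~\ref{thm:sparse} and~\ref{thm:main}). This is the meaning of ``sparse'' in the title. The factor does not depend on the numbers of users, caches and files, or on the cache sizes. Balls of bounded overlap in a fixed dimension are a special case (Corollary~\ref{cor:balls}).
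\item For every association, the same placement achieves an explicit rate given by a Hall-type condition (Theorem~\ref{thm:hall}).
\item That rate is near-optimal in some networks with unbounded overlap (Theorem~\ref{thm:geo}). On a line the factor is $6$ when all users read the same total memory, and $O(\log K)$ in general. For disks in the plane it is constant when the memory read by each user is bounded away from the library size.
\end{itemize}

Coded storage in overlapping helpers goes back to \cite{Femto}, and coded decentralized prefetching appears in \cite{WU}. Our delivery groups blocks whose random coding matrices nearly agree. This resembles the pairing of channel states in ergodic interference alignment \cite{NGJV}. The main new step is a broadcast that serves at the same time users whose missing fractions differ by many orders of magnitude. Other borrowed tools are credited where they are used.

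\noindent\textit{Notations:} $[K]=\{1,\ldots,K\}$, and $\Fq$ is the field with $q$ elements. ``With high probability'' means with probability tending to one as $q\to\infty$.

Section~\ref{sec:setting} gives the model. Sections~\ref{sec:sparse} and~\ref{sec:dense} present the two delivery schemes, and Section~\ref{sec:comp} compares them with those of \cite{PNR}. Section~\ref{sec:lb} gives the lower bound and the optimality results, and Section~\ref{sec:concl} concludes.

\section{Problem Setting}
\label{sec:setting}
A server holds $N\ge K$ independent uniform files $W_1,\ldots,W_N$ of $F$ symbols each. It reaches $K$ users through an error-free broadcast link. There is a finite set $\mathcal C$ of caches, and cache $c$ can store $m_cN$ files. User $k$ reads the caches in a set $\mathcal A_k\subseteq\mathcal C$ at no cost. The list $(\mathcal A_k)_{k\in[K]}$ is the \emph{association}. A private cache is one that has a single reader. In \cite{PNR}, each $\mathcal A_k$ consists of a helper of $M_s$ files and a private cache of $M_p$ files.

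For $S\subseteq[K]$, let $w(S)$ be the sum of $m_c$ over all caches read by at least one user in $S$. Define
\begin{align}
h_k&=\max\{0,\,1-w(\{k\})\},\notag\\
\Psi&=\max_{S\subseteq[K]}|S|\,\bigl(1-w(S)\bigr).\label{eq:psi}
\end{align}
Thus $h_k$ is the fraction of a file that user $k$ lacks when its caches hold no redundant content.

The \emph{overlap graph} has vertex set $\mathcal C$ and joins two caches if some user reads both. It is \emph{$\Delta$-degenerate} if the caches can be ordered so that each has at most $\Delta$ earlier neighbours. Every user then reads at most $\Delta+1$ caches.

\subsection{Association unknown at the placement}
There are three phases. The caches are first filled with functions of the library. The association is then revealed. Finally, each user $k$ requests a file $W_{d_k}$ and must recover it from its caches and one common broadcast.

\subsection{Association known at the placement}
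Here the cache contents may also depend on the association. The delivery requirement is the same.

\subsection*{Performance measure}
The rate is the length of the broadcast divided by $F$, for the worst demand. Let $R^*$ be the infimum of the rates achievable with known association, arbitrary codes, and error probability tending to zero as $F\to\infty$. Let $\RG$ be the infimum of the rates achievable with the generic placement of Section~\ref{sec:place}. Both depend on the cache sizes and the association, and $R^*\le\RG$.

\section{Networks with Sparse Overlaps}
\label{sec:sparse}
\begin{thm}
\label{thm:sparse}
Suppose that each user reads at most $D$ caches and that the overlap graph is $\Delta$-degenerate. Then, for all cache sizes,
\[
\RG\le 5(6\Delta+6)^D\,\Psi .
\]
\end{thm}
The next three subsections prove the theorem.

\subsection{Placement phase}
\label{sec:place}
Divide each file into $J$ blocks, each a column vector in $\Fq^n$. For every block position, cache $c$ draws an independent uniform matrix with $\lfloor m_cn\rfloor$ rows and $n$ columns. It stores the product of this matrix with the block in that position of every file. The matrices are public.

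We let $J\to\infty$, then $q\to\infty$, and then $n\to\infty$ through factorials. For given $K$ and $\mathcal C$ there are finitely many associations. Hence, for any desired accuracy, one choice of parameters and matrices works for all of them.

The bounds in Theorems~\ref{thm:sparse} and~\ref{thm:hall} are continuous in the cache sizes, and stored rows can be ignored. We may therefore assume that the sizes are rational and that every $m_cn$ is an integer.

The \emph{type} of a block position is the matrix $B$ obtained by stacking the matrices of all caches. It has $r=n\sum_c m_c$ rows and is uniformly distributed.

We describe delivery schemes through slots. A \emph{slot} has a length $L$ and a finite set $I$ of \emph{requests}, where request $i$ belongs to a user $k(i)$. These data do not depend on $q$. A random experiment assigns to each request a type $B_i$, a row vector $a_i$ of length $n$, and an $L\times n$ matrix $G_i$. Two properties are required.
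\begin{itemize}
\item[(S1)] For each $i$, the total variation distance between the law of $(B_i,a_i)$ and the uniform law tends to zero as $q\to\infty$.
\item[(S2)] With high probability, the following holds for every $i$ and all vectors $(x_j)_{j\in I}$. The symbol $a_ix_i$ can be computed from $X=\sum_jG_jx_j$ and from those entries of the vectors $B_jx_j$ that belong to the caches of user $k(i)$.
\end{itemize}
One uncoded random combination is a slot with $L=1$ and one request. Slots can be concatenated, so we may time-share among them.

\begin{lem}
\label{lem:slot}
Suppose that a slot of length $L$ gives each user $k$ of a set $\mathcal K$ at least $Lh_k/R$ requests. Then the users in $\mathcal K$ can be served at rate $R$ under the generic placement.
\end{lem}
\begin{IEEEproof}
For each $k\in\mathcal K$ and each block position, draw $h_kn$ further independent uniform rows. With high probability, these and the rows read by $k$ have rank $n$. Call a position together with one further row $a$ an \emph{item} of $k$, and label it $(B,a)$, where $B$ is the type of the position. As $J\to\infty$, the $Jh_kn$ items of $k$ become equidistributed over the finite set of labels.

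Run $\lceil JnR/L\rceil$ independent copies of the slot. User $k$ obtains at least $Jh_kn$ requests. Match its items one-to-one with requests that have the same label and lie in copies where (S2) holds. By (S1), (S2) and the law of large numbers, this can be done for all but a vanishing fraction of the items.

For a matched request $i$, let $x_i$ be the corresponding block of $W_{d_k}$. For an unmatched request, let $x_i=0$. Broadcast $X$ for every copy. Each user then learns the symbols of all its matched items. Finally, send uncoded every demanded block that has an unmatched item or deficient rank. Since $K$ and $n$ are fixed while $J$ and $q$ grow, this adds a vanishing rate.
\end{IEEEproof}
Users with $h_k=0$ need no requests, and we omit them from now on.

\subsection{User-to-cache association phase}
Once the association is known, the server orders the caches so that each has at most $\Delta$ earlier neighbours. It lists each $\mathcal A_k$ in this order. The prefixes of all these lists form a tree, whose root is the empty prefix. User $k$ sits at the node $\mathcal A_k$.

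For a nonempty prefix $T$, let $c(T)$ be its last cache and let $T^-$ be its parent. One cache may be last in several prefixes. Put $h(\emptyset)=1$ and
\[
h(T)=1-\sum_{c\in T}m_c>0,\qquad \gamma(T)=\frac{m_{c(T)}}{h(T^-)} .
\]

\begin{lem}
\label{lem:route}
Each amount $h_k$ can be divided among the prefixes of $\mathcal A_k$ so that the root receives at most $2\Psi$ in total, and every other node $T$ receives at most $8\Psi\gamma(T)$.
\end{lem}
\begin{IEEEproof}
Let $S$ be a nonempty set of users, and let $\Gamma$ be the sum of $\gamma(T)$ over the distinct nonempty prefixes of their lists. By the weighted form of Hall's theorem, it suffices to show that
\begin{equation}
\sum_{k\in S}h_k\le2\Psi(1+4\Gamma).\label{eq:route}
\end{equation}
Give the edge from $T^-$ to $T$ the length $\gamma(T)$. A depth-first walk through these prefixes has length $2\Gamma$. Group the users of $S$ by the value of $\lfloor2\tau\rfloor$, where $\tau$ is the time at which the walk first reaches the user's node. There are at most $1+4\Gamma$ groups.

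Let $S'$ be a group, and let $P$ be the longest common prefix of its lists. The smallest subtree connecting its nodes has top node $P$ and total length at most $1/2$. Every cache outside $P$ that is read by $S'$ equals $c(T)$ for a node $T\ne P$ of this subtree. Its size is $\gamma(T)h(T^-)\le\gamma(T)h(P)$. Hence $1-w(S')\ge h(P)/2$.

Since $h_k\le h(P)$ for $k\in S'$, definition \eqref{eq:psi} gives $\sum_{k\in S'}h_k\le2\Psi$. Summing over the groups proves \eqref{eq:route}.
\end{IEEEproof}

\subsection{Delivery phase}
\subsubsection{Selecting a subtree}
We use random separation \cite{CCC}. Mark each cache independently with probability $p=1/(\Delta+1)$. Call a prefix $T$ \emph{selected} if all its caches are marked and none of them has a marked earlier neighbour outside $T$. A prefix with $d$ caches is selected with probability at least
\begin{equation}
p^d(1-p)^{d\Delta}\ge\bigl(\mathrm e(\Delta+1)\bigr)^{-d}.\label{eq:select}
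\end{equation}
Prefixes of a selected prefix are selected. Moreover, a selected $T$ consists exactly of $c(T)$ and its marked earlier neighbours, because the caches of $T$ are pairwise adjacent. Thus \emph{distinct selected prefixes have distinct last caches}.

\subsubsection{The slot}
Fix the marks and a depth $d\in[D]$. Put $s(\emptyset)=1$. For selected prefixes with $0<|T|<d$, put
\[
s(T)=s(T^-)\left\lfloor\frac{h(T^-)}{h(T)}\right\rfloor .
\]
Since $\lfloor x\rfloor\ge x/2$ for $x\ge1$, we have
\begin{equation}
s(T)h(T)\ge2^{-|T|}.\label{eq:versions}
\end{equation}
For each such $T$, give cache $c=c(T)$ the number $v_c=s(T)$. Give every other cache $v_c=1$. For each cache, draw independent uniform $m_cn\times n$ matrices $B_{c,0},\ldots,B_{c,v_c-1}$. For an integer $\ell\ge0$, let $B^{(\ell)}$ be the type in which cache $c$ has the matrix $B_{c,\,\ell\bmod v_c}$.

There is one request $i=(T,\ell,u)$ for each selected $T$ with $|T|=d$, each $\ell$ with $0\le\ell<s(T^-)$, and each row index $u$ of cache $c(T)$. It may be given to any user whose list has the prefix $T$. Let $a_i$ be row $u$ of $B^{(\ell)}$. Obtain $B_i$ from $B^{(\ell)}$ by replacing that row with a fresh uniform row. Then $(B_i,a_i)$ is exactly uniform, so (S1) holds. The server sends the $n$ symbols
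\[
X=\sum_{i}x_i .
\]

\textit{Decoding:} Fix a selected $T$ of depth $d$. For a prefix $P$ of $T^-$, let $U_\ell(P)$ be the common kernel of the rows of $B^{(\ell)}$ that belong to $P$. It depends only on $\ell\bmod s(P)$, because each value of $s$ along the path divides the next.

We claim that, with high probability, the $s(P)$ spaces $U_\ell(P)$ have dimension $h(P)n$ and their sum is direct. This is trivial for $P=\emptyset$. In passing from $P^-$ to $P$, each space is intersected with the kernels of $g=\lfloor h(P^-)/h(P)\rfloor$ new independent uniform matrices, one at a time. With high probability this gives $g$ independent uniformly distributed subspaces of dimension $h(P)n$. Their dimensions add up to at most $h(P^-)n$, so their sum is direct with high probability. The claim follows by induction.

Now consider a user who reads the caches in $T$. For every request $j$, it finds a vector $\hat x_j$ that agrees with $x_j$ on the rows of $B_j$ belonging to $T$. These rows annihilate $z_j=x_j-\hat x_j$. No request changes a row of a cache in $T^-$, since distinct selected prefixes have distinct last caches. Hence $z_j\in U_{\ell_j}(T^-)$, where $\ell_j$ is the second index of $j$.

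The user knows $\sum_jz_j=X-\sum_j\hat x_j$. By the claim, it can split this sum into the parts
\[
Y_\ell=\sum_{j:\ \ell_j\equiv\ell\ (\mathrm{mod}\ s(T^-))}z_j .
\]
Let $i=(T,\ell,u)$. Cache $c(T)$ has $v_{c(T)}=1$, and $i$ is the only request in $Y_\ell$ that changes row $u$. Therefore $a_iz_j=0$ for all other terms, and $a_iY_\ell=a_iz_i$. Adding $a_i\hat x_i$ gives $a_ix_i$. This proves (S2).

\textit{Performance of the scheme:} By \eqref{eq:versions}, a selected $T$ of depth $d$ has
\[
s(T^-)m_{c(T)}n\ge2^{-(d-1)}\gamma(T)\,n
\]
requests in a slot of length $n$. Spend the rate $8\Psi\,2^{d-1}(\mathrm e(\Delta+1))^d$ on depth $d$, and divide it among the markings in proportion to their probabilities. By \eqref{eq:select}, every prefix $T$ of depth $d$ then has requests amounting to at least $8\Psi\gamma(T)$ files. Spend a further $2\Psi$ on uncoded slots for the root.

By Lemma~\ref{lem:route}, the requests can be distributed so that user $k$ receives at least $h_k$ files' worth. With $x=2\mathrm e(\Delta+1)>5$, Lemma~\ref{lem:slot} gives
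\[
\RG\le\Psi\Bigl(2+4\sum_{d=1}^Dx^d\Bigr)\le5x^D\Psi .
\]
Since $2\mathrm e<6$, Theorem~\ref{thm:sparse} follows.\hfill\IEEEQED

\begin{corollary}
\label{cor:balls}
Let the helpers cover balls of arbitrary radii in $\mathbb R^b$, with no point of space in more than $P$ balls. Let each user read a private cache and any subset of the helpers that cover it. Then Theorem~\ref{thm:sparse} applies with $D=P+1$ and $\Delta=3^bP$.
\end{corollary}
\begin{IEEEproof}
We use the volume argument of \cite{MTTV}. Order the helpers by decreasing radius and put the private caches last. A private cache has at most $P$ neighbours. Consider a helper's ball of radius $\rho$. Every earlier ball that meets it contains a ball of radius $\rho$ inside the concentric ball of radius $3\rho$. Comparing volumes shows that there are at most $3^bP$ such balls.
\end{IEEEproof}

\begin{rem}
\label{rem:two}
Suppose that each user reads one helper and one private cache, all of arbitrary sizes. With the helpers listed first, each cache ends at most one prefix, so no selection is needed. The proof then gives $\RG\le(2+8+16)\Psi=26\Psi$.
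\end{rem}

We illustrate the slot with an example.
\begin{example}
Two populations of users, with $n=8$.
\end{example}
Each user of the first population reads an empty helper and a private cache of size $1/2$. The second population reads one helper of size $3/4$, together with small helpers of size $1/8$ that serve four users each. Both populations may be arbitrarily large.

Take $d=2$. The large helper has four matrices, whose two-dimensional kernels together span $\Fq^8$. A user of the second population splits the residual broadcast into four parts, so each small helper has four requests. Each private cache also has four requests, one for each row. One slot of eight symbols thus supplies the four symbols per block that a first-population user lacks, and the one symbol that a second-population user lacks. The rate is $1$, while $\Psi=1/2$.

\section{Networks with Unbounded Overlaps}
\label{sec:dense}
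We keep the placement and change the delivery.

\subsection{A scheme for every association}
\begin{thm}
\label{thm:hall}
Consider any association, any set $\mathcal K$ of users with $h_k>0$, and any $t>\max_{k\in\mathcal K}h_k$. Under the generic placement, the users in $\mathcal K$ can be served at rate
\begin{equation}
\max_{\emptyset\ne S\subseteq\mathcal K}\ \frac{t\sum_{k\in S}h_k}{w(S)+t-1}.\label{eq:hall}
\end{equation}
\end{thm}
\begin{IEEEproof}
By continuity we may take $t$ rational. Let $R$ be a rational number larger than \eqref{eq:hall}. Put $L=tn$ and give user $k$ exactly $Lh_k/R$ requests. These numbers are integers for large $n$. For a set $I'$ of requests, let $\mathcal N(I')$ be the set of row indices read by their users. The choice of $R$ gives
\begin{equation}
|I'|\le|\mathcal N(I')|+L-n\quad\text{for all }I'\ne\emptyset.\label{eq:surplus}
\end{equation}
If $t>1$, the deficiency form of Hall's theorem matches all but at most $L-n$ requests to distinct rows. Serve the unmatched requests uncoded. The others satisfy \eqref{eq:surplus} with $L=n$. It therefore suffices to construct a slot from \eqref{eq:surplus} when $L\le n$.

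\textit{Delivery phase:} Draw a uniform type $B=[B'\ B'']$, where $B'$ has $L$ columns. By Lemma~\ref{lem:generic} in the Appendix, with high probability there are linearly independent row vectors $C_i$, $i\in I$, such that $C_i$ is supported on $\mathcal N(\{i\})$ and $C_iB''=0$. Choose them, and column vectors $y_j$ with $C_iy_j=\delta_{ij}$, as functions of $B''$ alone. If they do not exist, put $y_j=0$.

Let $a_i$ have independent uniform entries in its first $L$ positions and zeros elsewhere. Set
\[
B_i=B+y_ia_i .
\]
The broadcast $X$ consists of the first $L$ coordinates of $\sum_ix_i$.

\textit{Decoding:} Since $C_iB''=0$,
\[
\sum_jC_iB_jx_j=C_iB'X+a_ix_i .
\]
User $k(i)$ computes the left side from its caches. Hence (S2) holds.

\textit{Performance of the scheme:} Given $B''$ and $a_i$, the first $L$ columns of $B_i$ are a fixed translate of $B'$, and the other columns equal $B''$. Thus $B_i$ is uniform and independent of $a_i$. Now multiply all $B_i$, $a_i$ and $G_i$ on the right by one independent uniform invertible matrix. This preserves (S2). It also makes $a_i$ uniform over the nonzero vectors, unless $a_i=0$, while $B_i$ remains uniform and independent of it. So (S1) holds, and Lemma~\ref{lem:slot} gives the rate $R$.
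\end{IEEEproof}

\subsection{Networks on a line and in the plane}
In a \emph{line network}, the users can be ordered so that the readers of each cache are consecutive. In a \emph{disk network}, the users are distinct points in the plane, and each cache is read by exactly the users in some disk. Both classes allow private caches, and neither restricts the overlap.

\begin{thm}
\label{thm:geo}
Under the generic placement, the following hold.
\begin{enumerate}
\item[(a)] In a line network with all $h_k$ equal, $\RG\le6\Psi$.
\item[(b)] In every line network, $\RG\le(1+20\lceil\log_2K\rceil)\Psi$.
\item[(c)] There is an absolute constant $C$ such that, in every disk network and for every $\eta\in(0,1]$, the users with $h_k\ge\eta$ can be served at rate $C\eta^{-3}\Psi$.
\end{enumerate}
\end{thm}
\begin{IEEEproof}
\textit{Line networks.} Let $S$ be a nonempty set of users with $\eta\le h_k\le\rho\eta$, listed in order as $k_1,\ldots,k_\sigma$. Let $\tau_i$ be the total size of the caches that are read by $S$ and whose last reader in $S$ precedes $k_i$. For $a\le i$, a cache read by one of $k_a,\ldots,k_i$ is either read by $k_i$ or has its last reader among $k_a,\ldots,k_{i-1}$. Hence
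\[
1-w(\{k_a,\ldots,k_i\})=h_{k_i}-(\tau_i-\tau_a).
\]
Group the users by the value of $\lfloor2\tau_i/\eta\rfloor$. Each group $S'$ has $1-w(S')\ge\eta/2$, and so has at most $2\Psi/\eta$ members. Therefore
\[
|S|\le\frac{2\Psi}{\eta}\Bigl(1+\frac{2\tau_\sigma}{\eta}\Bigr)=\frac{4\Psi}{\eta^2}\Bigl(\tau_\sigma+\frac\eta2\Bigr).
\]
Take $t=(\rho+\tfrac12)\eta$. Since $\tau_\sigma=w(S)-1+h_{k_\sigma}$, we have $w(S)+t-1\ge\tau_\sigma+\eta/2$. Thus \eqref{eq:hall} is at most $2\rho(2\rho+1)\Psi$.

The case $\rho=1$ is (a). For (b), let $h_{\max}=\max_kh_k\le\Psi$. Users with $h_k\le h_{\max}/K$ are served uncoded at total rate at most $\Psi$. The others fall into $\lceil\log_2K\rceil$ classes with $\rho=2$, each costing at most $20\Psi$.

\textit{Disk networks.} We use Matou\v{s}ek's shallow cutting theorem \cite{Mat} in $\mathbb R^3$. For $\nu$ nonvertical planes in general position, $1\le\alpha\le\nu$ and $\kappa\ge0$, it states the following. The points with at most $\kappa$ planes above them can be covered by $O(\alpha(1+\kappa\alpha/\nu)^2)$ possibly unbounded simplices, the interior of each meeting at most $\nu/\alpha$ planes.

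Enlarge the disks slightly so that no user lies on a boundary, and lift $(x,y)$ to $(x,y,x^2+y^2)$. The readers of each cache are then exactly the users below some plane.

Let $S$ be a set of users with $\theta\le h_k<2\theta$, where $\theta\le1$. Take an integer $Z\ge4(|\mathcal C|+1)/\theta$. For each cache read by $S$, take $\lfloor Zm_c\rfloor$ slightly perturbed copies of its plane, all with the same users below them. This gives $\nu\le Zw(S)$ planes, of which at most $Z$ lie above any user of $S$.

Apply the theorem with $\kappa=Z$ and $\alpha=4\nu/(\theta Z)$, and group the users by a simplex containing them. If $\alpha<1$, use one group. There are $O((1+w(S))\theta^{-3})$ groups.

If a cache is read by some but not all users of a group $S'$, all its copies separate two users of $S'$. At most $\theta Z/4$ planes do so. Such caches therefore have total size at most $\theta/4+|\mathcal C|/Z\le\theta/2$. It follows that $1-w(S')\ge h_k-\theta/2\ge h_k/2$ for all $k\in S'$, and so $\sum_{k\in S'}h_k\le2\Psi$.

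Summing over $\theta=\eta,2\eta,4\eta,\ldots$ shows that every set $S$ of users with $h_k\ge\eta$ satisfies
\[
\sum_{k\in S}h_k=O(\eta^{-3})\,(1+w(S))\,\Psi .
\]
Theorem~\ref{thm:hall} with $t=2$ now gives (c).
\end{IEEEproof}

\section{Comparisons}
\label{sec:comp}
The network of \cite{PNR} is a line network, as is seen by listing the users helper by helper. All its users have the same $h_k$, so Theorem~\ref{thm:geo}(a) applies to every association.

Consider $K$ helpers with $M_s=M_p=N/4$. The association-agnostic scheme of \cite{PNR}, with the split prescribed there, assigns half of each file to the helpers. If all users join one helper, its rate is at least $K/4$. In this network $h_k=1/2$ and $w(S)\ge(1+|S|)/4$, so Theorem~\ref{thm:hall} with $t=3/4$ gives $\RG\le3/2$ for every association. A different split would also handle this example, but the generic placement requires no such choice.

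Tailored schemes can still beat our bounds on small networks. For $N=K=4$, $M_s=2$, $M_p=1/2$ and two helpers with two users each, Scheme~2 of \cite{PNR} achieves $5/8$. Theorem~\ref{thm:hall} with $t=1$ gives $1$.

Coding in the placement is necessary for a guarantee such as Theorem~\ref{thm:sparse}. Take three caches of size $1/2$ and one user who will read two of them. Then $R^*=0$. Three halves of the library cannot be pairwise disjoint, so every uncoded placement has a positive rate for some association.

\section{Lower Bound and Order Optimality}
\label{sec:lb}
The next bound is the cut-set bound of \cite{MaN,PNR} without its rounding loss. For dedicated caches this form appears in \cite{WBW}.

\begin{lem}
\label{lem:cut}
For every association and $N\ge K$, we have $R^*\ge\Psi$.
\end{lem}
\begin{IEEEproof}
Let $Z_S$ be the contents of the caches read by $S$, and measure entropy in file symbols. The users in $S$ can request any set $\mathcal D$ of $|S|$ files. By Fano's inequality, an achievable rate $R$ satisfies $RF\ge H(W_{\mathcal D}\mid Z_S)-o(F)$. By Han's inequality \cite{Han}, the average of $H(W_{\mathcal D}\mid Z_S)$ over $\mathcal D$ is at least
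\[
\frac{|S|}{N}H(W_1,\ldots,W_N\mid Z_S)\ge|S|\,(1-w(S))F .
\]
Maximizing over $S$ completes the proof.
\end{IEEEproof}

\begin{thm}
\label{thm:main}
Let $N\ge K$. Then $\Psi\le R^*\le\RG\le g\Psi$, where
\begin{enumerate}
\item $g=5(6\Delta+6)^D$ if each user reads at most $D$ caches and the overlap graph is $\Delta$-degenerate;
\item $g=6$ for line networks with all $h_k$ equal;
\item $g=1+20\lceil\log_2K\rceil$ for all line networks;
\item $g=C\eta^{-3}$ for disk networks with all $h_k\ge\eta$.
\end{enumerate}
Moreover, take any disk network and $\varepsilon\in(0,1]$, and enlarge every cache by the factor $1+\varepsilon$. The generic placement then has rate at most $8C\varepsilon^{-3}$ times the optimum of the original network.
\end{thm}
\begin{IEEEproof}
The four cases follow from Lemma~\ref{lem:cut} and Theorems~\ref{thm:sparse} and~\ref{thm:geo}. For the last statement, users with $h_k<\varepsilon/2$ need no requests after the enlargement, because $(1+\varepsilon)(1-\varepsilon/2)\ge1$. Serve the others by Theorem~\ref{thm:geo}(c), ignoring the added rows.
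\end{IEEEproof}

\begin{rem}
The logarithm in case 3 cannot be removed from the comparison with $\Psi$. Take nested sets $\mathcal A_1\subset\cdots\subset\mathcal A_K$ with $h_k=1/k$, so that $\Psi=1$. Let $Z_k$ denote everything that user $k$ reads. The inequality
\[
RF\ge\sum_kH(W_{d_k}\mid Z_1,\ldots,Z_k,W_{d_1},\ldots,W_{d_{k-1}})-o(F)
\]
of \cite{YMA}, averaged over distinct demands, gives
\[
R^*\ge\sum_{k=1}^K\Bigl(1-\frac{N(1-1/k)}{N-k+1}\Bigr).
\]
The right side tends to $\sum_{k\le K}1/k$ as $N\to\infty$.
\end{rem}

\section{Conclusion}
\label{sec:concl}
For large files and overlap graphs of bounded degeneracy, the cut-set bound gives the optimal rate within a constant for all cache sizes. That rate is reached, within the same constant, by caches that need no knowledge of the association. In these networks, advance knowledge of the association is therefore worth at most a constant factor.

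The constant of Theorem~\ref{thm:sparse} is exponential in $D$, and the schemes need very large files. We have not shown that either is necessary. We also do not know whether $\RG/R^*$ is bounded over all line networks, or whether any single placement is order-optimal for dense overlap graphs.

\appendix
The following lemma is a form of the fact that a generic code attains every zero pattern allowed by Hall's condition \cite{DSY,BGM}. We include a proof.

\begin{lem}
\label{lem:generic}
Fix an integer $\lambda\ge0$ and finitely many sets $\mathcal N_i\subseteq[r]$, $i\in I$. Write $\mathcal N(I')=\bigcup_{i\in I'}\mathcal N_i$, and suppose that $|\mathcal N(I')|\ge|I'|+\lambda$ for all nonempty $I'\subseteq I$. Let $H$ be a uniform $r\times\lambda$ matrix over $\Fq$. With high probability, there are linearly independent row vectors $C_i$, supported on $\mathcal N_i$, with $C_iH=0$.
\end{lem}
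\begin{IEEEproof}
For large $q$, choose a matrix $A$ whose row $A_i$ is supported on $\mathcal N_i$, such that every submatrix has the largest rank its support allows. By the Frobenius--K\"onig theorem, $A$ has rank $|I|$, and its columns outside $\mathcal N_i$ have rank
\[
\rho_i=\min_{I'\subseteq I}\bigl(|I|-|I'|+|\mathcal N(I')\setminus\mathcal N_i|\bigr).
\]
The projection of $\ker A$ onto the coordinates in $\mathcal N_i$ therefore has dimension
\[
|\mathcal N_i|-|I|+\rho_i=\min_{I'\subseteq I}\bigl(|\mathcal N(I')\cup\mathcal N_i|-|I'|\bigr)\ge\lambda .
\]
For large $q$, we can thus choose $\lambda$ vectors in $\ker A$ that form a matrix $H_0$ of rank $\lambda$ on every row set $\mathcal N_i$. Fix a set $P_i\subseteq\mathcal N_i$ of $\lambda$ independent rows of $H_0$.

For a variable matrix $H$, define $C_i(H)$ by keeping the entries of $A_i$ outside $P_i$ and solving $C_i(H)H=0$ for the entries in $P_i$. By Cramer's rule this is a rational function of $H$, and $C_i(H_0)=A_i$. Hence the denominators, and the numerator of some maximal minor of $(C_i(H))_{i\in I}$, are nonzero polynomials in $H$. Their degrees are bounded independently of $q$. By the Schwartz--Zippel lemma, none of them vanishes at a uniform $H$, with high probability.
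\end{IEEEproof}

\end{document}
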